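# Exact learning curves and optimal sparse regularization for weakly coupled Potts models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Potts models are commonly fitted to data by maximizing a penalized likelihood (Boltzmann machine learning). We determine the exact large-size behaviour of this estimator when the penalty promotes sparsity and the number of samples is proportional to the number of sites. The data come from a $q$-state model without fields, whose coupling blocks are weak, independent, isotropic and possibly diluted. The penalty is a group-$L_1$ norm plus an $L_2$ term of arbitrarily small positive weight. Under a high-temperature condition on the inferred model, six scalar equations give the joint law of the true and inferred couplings, and the training, test and generated likelihoods. The condition holds for all penalties when the couplings are weak enough and the sampling ratio is large enough. As this ratio grows, the optimal regularization in a bounded range coincides with the crossing point of the test and generated likelihoods for the pure $L_2$ penalty. With an $L_1$ term, it is smaller by an explicit factor for Gaussian couplings, and it diverges for diluted couplings.

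## 1 Introduction

Pairwise graphical models over categorical variables are used both to generate data and to infer interaction networks, notably from protein sequences. Their parameters far outnumber the samples, so they must be regularized. When many pairs of sites do not interact, a group-$L_1$ penalty on the coupling blocks is a natural choice (Miyazawa, 2019).

Fanthomme, Rizzato, Cocco and Monasson (2021) asked how strong the penalty should be. For the $L_2$ norm and Gaussian variables, they observed that the test likelihood peaks close to where it equals the likelihood of the generated data. They derived this crossing point in the limit of good sampling, and found numerically that their rule extends to Potts models. They left open the value of the optimum in that limit, and the analysis of the $L_1$ penalty, for which the two criteria visibly differ.

Sharp results for discrete variables have mostly concerned local estimators, treated by the replica method (Berg, 2017; Bachschmid-Romano and Opper, 2017). The full likelihood has been analysed through Gaussian or spherical models with rotation-invariant penalties (Catania et al., 2025; Tulinski et al., 2026). The theory of the lasso (Bayati and Montanari, 2012) does not apply here: there is no Gaussian design, and the partition function is not explicit.

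We solve the problem for the Potts likelihood itself, at high temperature and with an $L_2$ term present. The proof takes place in a Hilbert space spanned by series-parallel graphs, in which both spectral and entrywise functions of a matrix can be computed. We show that exact Gibbs samples belong to this space. This controls both the training data and the correlations of the inferred model.

Several ingredients have precedents.

- Graph expansions go back to Janson (1994). They were recently used for iterative algorithms by Gorini et al. (2026), and together with free independence by Potechin and Xu (2026).
- Cheng and Singer (2013) and Speicher and Wendel (2024) showed that one entrywise nonlinearity acts on a spectrum as added noise.
- The spherical form of high-temperature spin models with random eigenvectors is due to Marinari et al. (1994); see Bhattacharya and Sen (2016).
- Our equations have the expectation-consistent form of Opper and Winther (2005). Our contraction argument is close to those of Bolthausen (2014) and Gerbelot et al. (2020).

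Section 2 defines the model and Section 3 states the results. They are proved in Sections 4 and 5, with two counting lemmas deferred to the Appendix.

## 2 Potts Model and Regularization

### 2.1 Model and data

Let $k=q-1$ and $N=nk$. We represent the $q$ states by vectors $e_a\in\mathbb R^k$ with $e_a\cdot e_b=q\delta_{ab}-1$. A configuration of $n$ sites is then a vector $x\in\mathbb R^N$ with $|x|^2=N$, and
$$P_{J,h}(x)\propto \exp\big(\tfrac12x^TJx+h\cdot x\big).$$
A coupling matrix $J$ is symmetric, with $k\times k$ blocks $J_{ij}$ and $J_{ii}=0$. This is the general Potts model in the zero-sum gauge.

The true model has no fields, and
$$J^{tr}_{ij}=\sigma\,\xi_{ij}/\sqrt N\quad(i<j),\qquad 0<\sigma<\frac1{2q}.$$
The $\xi_{ij}$ are independent copies of a sub-Gaussian block $\xi$. Its law is invariant under the orthogonal group of $\mathbb R^{k^2}$, and $\mathbb E|\xi|^2=k^2$, where $|\cdot|$ is the Frobenius norm. Gaussian blocks on a dense Erdős–Rényi graph are an example.

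We observe $p$ independent configurations, with $p/N\to\alpha>0$. Their empirical mean and covariance are $\bar x$ and $C^{emp}$.

### 2.2 Maximum A Posteriori estimator and likelihoods

Let $L_{train}$, $L_{test}$ and $L_{gen}$ be the averages of $\log P_{J,h}$ over the data, the true model and $P_{J,h}$ itself. The estimator $(J^*,h^*)$ minimizes
$$-\alpha L_{train}+\frac{\gamma}{2N}\sum_{i\ne j}\Omega(\sqrt N J_{ij}),\qquad \Omega(\theta)=\ell|\theta|+\frac\varepsilon2|\theta|^2,$$
with $\gamma,\varepsilon>0$ and $\ell\ge0$. Fields are not penalized, and a state absent from the data at some site gets probability zero there. The choice $\ell=0$, $\varepsilon=1$ is the penalty of Fanthomme et al.

Put $r=(\gamma/\alpha)\Omega$, $\lambda_1=\gamma\ell/\alpha$ and $\lambda_2=\gamma\varepsilon/\alpha$. The inferred model has mean $\bar x$, and its covariance $C^*$ satisfies
$$\sqrt N\,(C^{emp}-C^*)_{ij}\in\partial r(\sqrt N J^*_{ij}),\qquad i\neq j.\tag{1}$$

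### 2.3 Two effective problems

For matrices and their limits we write $\operatorname{tr}=N^{-1}\operatorname{Tr}$ and $\langle A,B\rangle=\operatorname{tr}AB^T$. For random blocks we write $\langle\theta,\theta'\rangle=k^{-2}\,\mathbb E\,\theta\cdot\theta'$. Both norms are denoted by $\|\cdot\|$.

**The matrix problem.** Let $\Xi,\mathsf W,\mathsf M$ be freely independent. The first two are standard semicircular, and $\mathsf M$ is Marchenko–Pastur with mean $1$ and variance $1/\alpha$. Set
$$\mu=1+\sigma^2,\qquad \mathsf C^{tr}=(\mu-\sigma\Xi)^{-1},\qquad \mathsf C^{emp}=(\mathsf C^{tr})^{1/2}\,\mathsf M\,(\mathsf C^{tr})^{1/2}.$$
Given $a>0$, $b\ge0$ and $v\in\mathbb R$, define $\mathsf J$ and $\mathsf K=\mu^*-\mathsf J>0$ by
$$a\mathsf J+\mathsf K^{-1}=\mathsf C^{emp}+\mathsf V,\qquad \mathsf V=v\Xi+b\mathsf W,\qquad \operatorname{tr}\mathsf J=0.\tag{2}$$
This is the $L_2$ estimator of the spherical model, applied to a perturbed covariance. The last condition fixes $\mu^*$ and gives $\operatorname{tr}\mathsf K^{-1}=1$.

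Let $\chi=\mathbb E\,(a+cc')^{-1}$, where $c,c'$ are independent draws from the spectrum of $\mathsf K^{-1}$. Free integration by parts gives $\langle\mathsf J,\mathsf W\rangle=\chi b$.

**The single-pair problem.** Let $Z$ be a standard Gaussian block independent of $\xi$. Given $\kappa,s>0$ and $m\in\mathbb R$, put
$$\theta=\eta(m\xi+sZ),\qquad \eta(R)=\frac{(|R|-\kappa\lambda_1)_+}{1+\kappa\lambda_2}\,\frac R{|R|}.\tag{3}$$
Here $\eta$ is the proximal map of $\kappa r$. Gaussian integration by parts gives $\langle\theta,Z\rangle=ds$, with $d=k^{-2}\,\mathbb E\operatorname{div}\eta\in(0,1)$.

The six parameters are tied by six equations:
$$\begin{gathered}a\chi=1-d,\qquad \chi=\kappa d,\\ \langle\mathsf J,\Xi\rangle=\langle\theta,\xi\rangle=dm+\chi v=:\rho,\\ \|\mathsf J\|^2=\|\theta\|^2=\rho^2+d^2s^2+\chi^2b^2.\end{gathered}\tag{4}$$

## 3 Main results

**Theorem 1.** *In the setting of Section 2, equations (4) have a unique solution. Assume that*

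**(H)** *the spectrum of $\mathsf J$ lies in an interval of length less than $2/q$.*

*Then the following hold in probability as $n\to\infty$.*

1. *The empirical law of the pairs $(\xi_{ij},\sqrt NJ^*_{ij})$ converges to the law of $(\xi,\theta)$ in quadratic Wasserstein distance.*
2. *The eigenvalue distribution of $J^*$ converges to that of $\mathsf J$.*
3. *For $L=L_{train},L_{test},L_{gen}$ and, respectively, $\mathsf C=\mathsf C^{emp},\mathsf C^{tr},\mathsf K^{-1}$,*
$$\frac2N\,(L+n\log q)\to\mathcal L:=1-\operatorname{tr}(\mathsf K\mathsf C)+\operatorname{tr}\log\mathsf K .$$

*There is $\delta_q>0$ such that (H) holds for all $\gamma,\ell,\varepsilon$ whenever $\sigma\le\delta_q$ and $\alpha\ge1/\delta_q$. For arbitrary $\alpha$, (H) holds if $5\|\mathsf C^{emp}\|_{op}+4\lambda_1<2\lambda_2/q$.*

Part 1 gives the accuracy of network reconstruction. Selecting the pairs with $\sqrt N|J^*_{ij}|>t>0$ has true and false positive rates $\mathbb P(|\theta|>t\mid\xi\ne0)$ and $\mathbb P(|\theta|>t\mid\xi=0)$.

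Equation (2) shows what the $L_1$ term does. It acts as an $L_2$ penalty, after adding a multiple $v\Xi$ of the true couplings and a noise $b\mathsf W$ to the empirical covariance. If $\xi$ is Gaussian, then $\langle\theta,\xi\rangle=dm$, so $v=0$ and only the noise remains.

For the next result, let $\mathcal L_0$ be the expression for $\mathcal L_{test}$ evaluated at $\mathsf K=(\mathsf C^{emp})^{-1}$, which does not depend on $\gamma$. Put
$$A=\varepsilon\sigma^2+\ell\sigma\,\mathbb E|\xi|/k^2,\qquad B=\mathbb E(\varepsilon\sigma|\xi|+\ell)^2/k^2.$$

**Theorem 2.** *Fix $\sigma\le\delta_q$, $\ell$ and $\varepsilon$, and let $\alpha\to\infty$. The following hold uniformly for bounded $\gamma$.*

1. *For every admissible $\xi$,* $\ \alpha(\mathcal L_{gen}-\mathcal L_{test})\to1-\gamma A$.
2. *If $\ell=0$ or $\xi$ is Gaussian,*
$$\alpha^2(\mathcal L_{test}-\mathcal L_0)\to\gamma A\,\frac{\mu^2+2\sigma^2}{\sigma^2}-\frac{\gamma^2}2\,(\mu^2B+2A^2).$$
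3. *If $\ell>0$ and $\mathbb P(\xi=0)>0$,*
$$\alpha^{3/2}(\mathcal L_{test}-\mathcal L_0)\to\gamma\,\mu\ell\,\mathbb P(\xi=0)\,\mathbb E|Z|/k^2 .$$

On any large enough bounded range of $\gamma$, the crossing point therefore tends to $\gamma^{cross}=1/A$. In case 2, the maximizer of the test likelihood tends to $\gamma^{opt}$, where
$$\frac{\gamma^{opt}}{\gamma^{cross}}=\frac{\mu^2+2\sigma^2}{\mu^2\sigma^2B/A^2+2\sigma^2}.$$
Three behaviours follow.

- **Pure $L_2$ penalty** ($\varepsilon=1$). We get $\gamma^{opt}=\gamma^{cross}=1/\sigma^2=\lim N/\operatorname{Tr}(J^{tr})^2$, for every $q$ and every admissible $\xi$. This is the rule of Fanthomme et al.
- **$L_1$ term and Gaussian couplings.** The ratio is below one, by Cauchy–Schwarz. For Ising spins it approaches $2/\pi$ as $\varepsilon,\sigma\to0$.
- **$L_1$ term and diluted couplings.** The optimum leaves every bounded range, so the crossing point $1/A$ under-regularizes by an unbounded factor.

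## 4 Analytical calculations at fixed sampling ratio

### 4.1 The space of networks

We use indices of three types: $n$ sites, $p$ training samples and $p$ auxiliary samples. The weight $w$ of a type is the limit of its size divided by $n$.

Each ordered pair of distinct indices carries its own sequence of independent fair signs. For a pair of sites, these generate $\xi_{ij}$ and a block of an auxiliary GOE matrix; we use the signs to choose symmetrically which orientation generates the blocks. For a site and a sample, they generate a two-sided Brownian path in $\mathbb R^k$ and $q$ Gumbel variables.

A *network* $\Gamma$ is a simple two-terminal series-parallel graph. Its vertices have types, and each edge is labelled by a non-constant monomial in the signs of its two orientations. Define
$$M^\Gamma_{ij}=n^{-(|\Gamma|-1)/2}\sum_\phi\ \prod_{\text{edges}}\text{label}.$$
Here $|\Gamma|$ is the number of vertices, and $\phi$ runs over the injective type-preserving assignments of indices that send the source to $i$ and the sink to $j$. A one-vertex network stands for the diagonal projection on a type.

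For the inner product $\lim n^{-1}\mathbb E\operatorname{Tr}AB^T$, non-isomorphic networks are orthogonal. The squared norm of $\Gamma$ is $w(\Gamma)=|\mathrm{Aut}\,\Gamma|\prod_u w_u$. The networks span a Hilbert space
$$\mathcal H=\mathcal D\oplus\mathcal P\oplus\mathcal S,$$
where $\mathcal D$ contains the diagonal projections, $\mathcal S$ the series compositions, and $\mathcal P$ the *prime* networks, namely single edges and parallel compositions.

For random matrices $A_n$, we write $A_n\simeq\mathsf A$ if $\limsup_n n^{-1}\mathbb E|A_n-M(\mathsf A')|^2\to0$ as finite combinations $\mathsf A'$ tend to $\mathsf A$. Every element has such a realization. The notation extends to finite matrices over $\mathcal H$, which describe $N\times N$ and $N\times p$ matrices.

**Lemma 1 (products).** *If the sink of $\Gamma$ and the source of $\Gamma'$ have the same type, then*
$$M^\Gamma M^{\Gamma'}\simeq\sum\frac{w(\Delta)}{w_{\mathrm{source}(\Delta)}}\,\Gamma_1\Gamma_2 .$$
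*The sum is over the series factorizations $\Gamma=\Gamma_1\Delta$, $\Gamma'=\Delta^T\Gamma_2$, with one-vertex factors allowed.*

**Lemma 2 (entries).** *Fix $i\ne j$. The variables $\sqrt nM^T_{ij}$, for series networks $T$, converge to independent centred Gaussians $z_T$, independent of the signs of the pair. Jointly, $\sqrt nM^\Gamma_{ij}$ converges to the label of the source-sink edge, if there is one, times the Wick product of the $z_T$ over the other parallel branches of $\Gamma$. The convergence holds in law and in all moments.*

Both are proved in the Appendix. They give two readings of $\mathcal H$.

**Operator reading.** Each network is a unique word in prime networks. By Lemma 1, multiplication by a prime is a creation plus an annihilation operator on these words. So $\mathcal H$ is the $L^2$ space of the tracial algebra generated by the $\mathcal D$-valued semicircular system $\mathcal P$ (Shlyakhtenko, 1999). We use two consequences.

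- Elements of $\mathcal P$ have the limiting joint law of Gaussian matrices with the same covariances.
- The $\mathcal P$-component of a function of such elements lies in the closed span of these elements and their transposes.

Lemma 1 also shows that normalized traces of products of two realizations converge in probability.

**Entry reading.** For given terminal types, $\mathcal P\oplus\mathcal S$ is the space of centred square-integrable functions of the signs of one pair and of the $z_T$. The subspace $\mathcal S$ is the linear span of the $z_T$. Entries are always rescaled to be of order one.

**Lemma 3.** *The relation $\simeq$ is preserved by the following operations.*

- *(a) Lipschitz functions of symmetric matrices.*
- *(b) Products in which one factor has bounded operator norm.*
- *(c) Entrywise functions of finitely many matrices with zero diagonal, if they have linear growth and are centred and almost surely continuous under the limit law.*

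*Moreover, empirical laws of entries converge in probability, with their second moments.*

*Proof.* (a) Lipschitz functional calculus is Lipschitz in $L^2$, so we may take $\mathsf A$ finite and $A_n=M(\mathsf A)$. For non-real $z$, choose a finite $\mathsf R$ with $(z-\mathsf A)\mathsf R$ close to $1$. By Lemma 1, $(z-A_n)M(\mathsf R)$ is close to $I$. Multiplying by the bounded resolvent proves the claim for $(z-x)^{-1}$, and hence for continuous functions vanishing at infinity.

Let $\zeta$ be a compactly supported cutoff equal to $1$ on $[-1,1]$ and on the spectrum of $\mathsf A$. Then $A_n(1-\zeta(A_n))\simeq0$. This controls $(f-f\zeta)(A_n)$ for any Lipschitz $f$.

(b) A product of bounded factors is a corner of the square of a symmetric $3\times3$ block matrix, so (a) applies. An unbounded factor is approximated by finite combinations, whose realizations can be truncated by (a).

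(c) By Lemma 2, the entries at a uniformly chosen pair converge jointly in law, with second moments. So the mean square distance between the transformed matrix and any finite combination tends to the corresponding distance in $\mathcal H$.

Finally, the average of $\sqrt nM^\Gamma_{ij}$ over pairs has $L^2$ norm $O(1/n)$. With (c), this gives the last claim. ∎

**Gauge symmetry.** Permuting the states independently at each site preserves the law of the couplings and noises above. Call an element of shape $N\times N$ or $N\times p$ *covariant* if it has a realization that is an equivariant function of these variables. Covariant elements form closed subspaces, stable under (a), (b) and equivariant entrywise maps.

The permutations act absolutely irreducibly on $\mathbb R^k$, with no fixed vector. By Schur's lemma, covariant elements have scalar diagonal parts and centred off-diagonal entries. Also, the covariance between the blocks of any two of them is a multiple of the identity. In particular, regressions between covariant elements have scalar coefficients.

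### 4.2 Gibbs samples as networks

**Proposition 4.** *Let $J_n\simeq\mathsf A$ be symmetric $N\times N$ matrices with spectra in a fixed interval of length less than $2/q$. Assume that $\mathsf A$ is covariant, and that one type of samples occurs in neither $J_n$ nor $\mathsf A$. Then $p$ independent samples of $P_{J_n,0}$, indexed by this type, can be drawn so that their matrix $X$ satisfies*
$$X/\sqrt p\simeq\mathsf X=\sum_t g_t(\mathsf A)\,\mathsf B_t,\qquad \sum_tg_t(\mathsf A)^2=(\mu_A-\mathsf A)^{-1}.$$
*The $\mathsf B_t$ are orthonormal, covariant and in $\mathcal P$. The number $\mu_A>\max\operatorname{spec}\mathsf A$ is fixed by $\operatorname{tr}(\mu_A-\mathsf A)^{-1}=1$.*

*The empirical covariance realizes $\mathsf X\mathsf X^T$, and the empirical and true means have expected squared norm $o(N)$. For any fields $h_n$ under which the mean keeps this property,*
$$\operatorname{Cov}(P_{J_n,h_n})\simeq(\mu_A-\mathsf A)^{-1}.$$

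*Proof.* **A sampler.** We follow the decomposition of Bauerschmidt and Bodineau (2019). Since $|x|^2$ is constant, we may add a multiple of the identity to $J_n$ and obtain a matrix $D$ with spectrum in a fixed compact subset of $(0,2/q)$. For a standard Gaussian vector $g$, the variable $y=Dx+D^{1/2}g$ has density proportional to
$$\exp\Big(-\tfrac12y^TD^{-1}y+\sum_if(y_i)\Big),\qquad f(y_i)=\log\sum_ae^{y_i\cdot e_a}.$$
As $0\preceq\nabla^2f\preceq q/2$, the potential is strongly convex and smooth, uniformly in $n$. Given $y$, the spins are independent: $x_i$ is the $e_a$ that maximizes $y_i\cdot e_a$ plus a Gumbel variable.

The same holds with any fields. By the Brascamp–Lieb inequality, $\operatorname{Cov}(P_{J_n,h})$ is then bounded uniformly in $n$ and $h$. Thus $x$ is sub-Gaussian around its mean.

For each sample, take $y$ to be the stationary Langevin process at time $0$, driven by the Brownian paths. Its Euler scheme with step $\tau$, started from $0$ at time $-T$, has mean square error $O(N(\tau+e^{-cT}))$. This is the synchronous coupling bound (Durmus and Moulines, 2019). The scheme uses only operations of Lemma 3, and Gumbel ties have probability zero. Hence $X/\sqrt p\simeq\mathsf X$ for some covariant $\mathsf X$.

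**Form of $\mathsf X$.** Let $\nu$ be the spectral law of $\mathsf A$. Let $\mathsf B,\mathsf B'$ be covariant elements of $\mathcal P$ from sites to the new samples. No word of $\mathsf A$ contains a new sample, so Lemma 1 allows no cancellation in $g(\mathsf A)\mathsf B$. Therefore
$$\big(g(\mathsf A)-\operatorname{tr}g(\mathsf A)\big)\mathsf B\in\mathcal S,\qquad \langle g(\mathsf A)\mathsf B,g'(\mathsf A)\mathsf B'\rangle=\langle\mathsf B,\mathsf B'\rangle\int gg'\,d\nu.\tag{5}$$

We claim that each Euler iterate is a finite sum $\sum_t g_t(\mathsf A)\mathsf B_t$. Here each $\mathsf B_t$ is, in the entry reading, a function of the noise and of finitely many Gaussian vectors of the form (5), built from earlier $\mathsf B$'s.

Multiplying by $D^{-1}$ and adding noise preserve this form. An equivariant entrywise function of such a sum is again a function of the noise and of such Gaussian vectors. Its $\mathcal S$-component is its regression on these vectors, which has scalar coefficients. The remainder is a new $\mathsf B_t$. This proves the claim, and also covers the Gumbel step.

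Passing to the limit and orthonormalizing gives $\mathsf X=\sum_t g_t(\mathsf A)\mathsf B_t$. The recursion involves $\mathsf A$ only through the integrals in (5). Hence **the function $c=\sum_tg_t^2$ depends only on $\nu$**. Also $\int c\,d\nu=1$, because $|x|^2=N$.

**Centring.** By Lemma 3(a), $X/\sqrt p$ is arbitrarily close in $\|\cdot\|$ to matrices of bounded operator norm. Its projection on the constant vector is therefore negligible. So the empirical mean has expected squared norm $o(N)$, and by Jensen's inequality so does the true mean.

The columns are independent and sub-Gaussian around their mean. The centred matrix thus has bounded operator norm outside an exponentially unlikely event. It follows that $\mathsf X$ and $c$ are bounded, and that the empirical covariance realizes $\mathsf X\mathsf X^T$.

Averaging over the new signs removes exactly the networks that contain a new sample. This leaves $\operatorname{Cov}(P_{J_n,0})\simeq c(\mathsf A)$.

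**Value of $c$.** Since only $\nu$ matters, we may compute $c$ for $J=\varphi(G)$. Here $G$ is the auxiliary GOE matrix, completed by independent diagonal blocks, and $\varphi$ is the monotone map from the semicircle law to $\nu$. Lemma 3(a) extends to $\varphi$ by approximation.

This $J$ has Haar eigenvectors, independent of its eigenvalues $j_a$. Let $u_a$ be the coordinates of $x$ in the eigenbasis. The average of $u_au_b$ is unchanged when eigenvectors $a$ and $b$ are rotated into each other. Differentiating along this rotation gives, conditionally on the eigenvalues,
$$\mathbb E\,(u_a^2-u_b^2)=(j_a-j_b)\,\mathbb E\operatorname{Var}_{P_{J,0}}(u_au_b).$$
Multiply by $g(j_a)/N^2$, with $g$ Lipschitz, and sum over $a,b$.

The squared means in the variances contribute $o(1)$, since the second-moment matrix of $x$ has Frobenius norm $o(N)$. Moreover $x^TJx/N\to\int jc\,d\nu$ in probability. Indeed, up to centring and a constant factor, it is a diagonal entry of a realization of $\mathsf X^T\mathsf A\mathsf X$. We obtain
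$$\int gc\,d\nu-\int g\,d\nu=\int jgc\,d\nu-\int gc\,d\nu\int jc\,d\nu .$$
Thus $c(j)=1/(\mu_A-j)$ with $\mu_A=1+\int jc\,d\nu$. As $c$ is bounded and non-negative, $\mu_A$ lies above the spectrum.

**Fields.** Write $P=P_{J_n,0}$ and $Q=P_{J_n,h_n}$. Their one-site marginals differ by $o(n)$ in summed total variation. Changing spins independently, we can give $P$ the marginals of $Q$ at the price of $o(n)$ expected changes. This alters the energy by $o(n)$, and also the entropy, by Fano's inequality. Since $Q$ minimizes $D_{KL}(\cdot\,\|P)$ given these marginals, $D_{KL}(Q\|P)=o(n)$.

Apply Talagrand's transport inequality to $y$, and Pinsker's inequality to each $x_i$ given $y$. This couples $P$ and $Q$ with $\mathbb E|x-x'|^2=o(N)$. Both covariances are bounded in operator norm, so their difference has Frobenius norm $o(\sqrt N)$. ∎

We apply this first to $J^{tr}\simeq\sigma\Xi$, where $\Xi\in\mathcal P$ is the element with entry $\xi$. After truncating the blocks at $\log n$, the norm of $J^{tr}$ is within $o(1)$ of that of the Gaussian matrix with the same covariance (Brailovskaya and van Handel, 2024). It therefore tends to $2\sigma$, and $4\sigma<2/q$. On the exceptional event we replace $J^{tr}$ by $0$.

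If the $\mathsf B_t$ are replaced by Gaussian matrices, $\mathsf X$ becomes a sample of Gaussian vectors with covariance $\mathsf C^{tr}$. Hence $C^{tr}\simeq\mathsf C^{tr}$ and $C^{emp}\simeq\mathsf C^{emp}:=\mathsf X\mathsf X^T$. Moreover, $(\Xi,\mathsf W,\mathsf C^{emp})$ has the law of Section 2.3 for **every** symmetric covariant unit element $\mathsf W$ of $\mathcal P$ orthogonal to $\Xi$, even one that depends on the data.

### 4.3 Solution of the six equations

If $\ell=0$, then $\eta$ is linear. Equations (4) force $a=\lambda_2$ and $v=b=0$, and then determine $\kappa,m,s$. We now take $\ell>0$.

Let $\mathsf K=\mu^*-\mathsf J\ge0$, with $\operatorname{tr}\mathsf J=0$, range over $L^2(\Xi,\mathsf W,\mathsf M)$. Let $\theta$ range over square-integrable functions of $(\xi,Z)$. Denote by $\mathsf J_\perp$ and $\theta_\perp$ their components orthogonal to $\{\Xi,\mathsf W\}$ and $\{\xi,Z\}$. Consider the convex program
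$$\min\ \operatorname{tr}(\mathsf C^{emp}\mathsf K)-\operatorname{tr}\log\mathsf K+k^{-2}\,\mathbb E\,r(\theta)$$
under the constraints
$$\langle\mathsf J,\Xi\rangle=\langle\theta,\xi\rangle=:\rho,\qquad \|\mathsf J_\perp\|\le\langle\theta,Z\rangle=:t_1,\qquad\|\theta_\perp\|\le\langle\mathsf J,\mathsf W\rangle=:t_2 .$$

Since $\mathsf C^{emp}\perp\mathsf W$, the objective is at least $\mu^*-\log\mu^*-O(\|\theta\|)+\lambda_2\|\theta\|^2/2$. Also $t_2\le2\mu^*$. Sublevel sets are thus bounded. The objective is lower semicontinuous and strictly convex, so it has a unique minimizer.

The point $\mathsf K=1-\mathsf W/4$, $\theta=Z$ is strictly feasible, so there are multipliers $\beta_0\in\mathbb R$ and $\beta_1,\beta_2\ge0$. The only possible subgradient of $-\operatorname{tr}\log$ at $\mathsf K$ is $-\mathsf K^{-1}$. Hence, with complementary slackness,
$$\mathsf C^{emp}-\mathsf K^{-1}=\mathsf N-\beta_2\mathsf W-\beta_0\Xi,\qquad \beta_1Z-\beta_0\xi-\mathsf N'\in\partial r(\theta).\tag{6}$$
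Here $\mathsf N$ and $\mathsf N'$ are subgradients of $\beta_1\|\mathsf J_\perp\|$ and $\beta_2\|\theta_\perp\|$. We exclude degenerate cases in three steps.

*First, $\beta_1+t_1>0$.* Otherwise $\mathsf N=\mathsf J_\perp=0$, and (6) makes $\mathsf C^{emp}$ a function of $\Xi$ and $\mathsf W$, which it is not.

*Second, $\beta_2+t_2>0$.* Otherwise $\mathsf N'=0$ and $\theta=\rho\xi+t_1Z$. Subgradients of $|\cdot|$ are bounded, so $\beta_1=\lambda_2t_1$, and thus $t_1>0$. Then (6) makes $\theta/|\theta|$ a function of $\xi$, which is false.

*Third, $\beta_2t_2>0$.* Let $\iota$ be the automorphism $\mathsf W\mapsto-\mathsf W$. Either $\mathsf J_\perp=0$ or $\mathsf N$ is a non-negative multiple of it, so (6) gives
$$\langle\mathsf J-\iota\mathsf J,\ \mathsf K^{-1}-\iota\mathsf K^{-1}\rangle\le4\beta_2t_2 .$$
If $\beta_2t_2=0$, strict convexity gives $\mathsf K=\iota\mathsf K$. Then $t_2=\beta_2=0$, contradicting the second step.

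Now set $\kappa=t_2/\beta_2$, so that $\mathsf N'=\theta_\perp/\kappa$. The second relation in (6) becomes (3), with $m=\rho-\kappa\beta_0$ and $s=t_1+\kappa\beta_1>0$. Therefore $t_1=ds>0$ and $\kappa\beta_1=(1-d)s>0$.

It follows that $\mathsf N=a\mathsf J_\perp$ with $a=\beta_1/t_1=(1-d)/(\kappa d)$. The first relation becomes (2), with $v=a\rho+\beta_0$ and $b=(a+1/\kappa)t_2>0$. From $t_2=\chi b$ we get $\chi=\kappa d$. The rest of (4) follows by substitution, since both inequality constraints are tight.

Conversely, a solution of (4) satisfies (6) with $\beta_0=v-a\rho$, $\beta_1=ads$ and $\beta_2=\chi b/\kappa$. It therefore gives the minimizer. The minimizer determines the multipliers through the first relation in (6), so the solution is unique.

### 4.4 Joining the two effective problems

We look for one element of $\mathcal H$ whose operator reading is (2) and whose entry reading is (3). We work with symmetric covariant $N\times N$ elements that contain no auxiliary sample. Let $\mathcal Z$ be those in $\mathcal S$, and $\mathcal W$ those in $\mathcal P$ orthogonal to $\Xi$. The space $\mathcal Z$ contains the unit vector $\Xi^2-1$.

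Suppose $b>0$. For unit vectors $\mathsf Z\in\mathcal Z$ and $\mathsf W\in\mathcal W$, the two readings and (4) give
$$\eta(m\Xi+s\mathsf Z)=\rho\Xi+t_1\mathsf Z+t_2\Phi(\mathsf Z),\qquad \mathsf J(\mathsf W)=\rho\Xi+t_1\Psi(\mathsf W)+t_2\mathsf W .$$
Here $\eta$ acts on blocks, $\mathsf J(\mathsf W)$ solves (2), and $\Phi(\mathsf Z)\in\mathcal W$ and $\Psi(\mathsf W)\in\mathcal Z$ are unit vectors.

Let $\delta$ denote the difference between two inputs or outputs. Firm non-expansiveness of $\eta$ gives $\|\delta\eta\|^2\le\langle\delta\eta,s\,\delta\mathsf Z\rangle=ds^2\|\delta\mathsf Z\|^2$. Hence
$$t_2^2\|\delta\Phi\|^2\le\frac{1-d}d\,t_1^2\|\delta\mathsf Z\|^2 .$$
With $a'=a+\|\mathsf K\|_{op}^{-2}$, equation (2) gives $a'\|\delta\mathsf J\|^2\le\langle\delta\mathsf J,b\,\delta\mathsf W\rangle=\chi b^2\|\delta\mathsf W\|^2$. Hence
$$t_1^2\|\delta\Psi\|^2\le\Big(\frac1{a'\chi}-1\Big)t_2^2\|\delta\mathsf W\|^2,\qquad \frac1{a'\chi}-1<\frac d{1-d}.$$
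So $\Psi\circ\Phi$ is a strict contraction of the unit sphere of $\mathcal Z$. At its fixed point, with $\mathsf W=\Phi(\mathsf Z)$, the two elements coincide, and we call them $\mathsf J$. If $b=0$, then $\Psi$ is constant and we take $\mathsf Z=\Psi$.

Put $\mathsf R=m\Xi+s\mathsf Z$. By (4), $\mathsf J=d\,\mathsf R+\chi\mathsf V$, and so
$$\mathsf U:=\mathsf C^{emp}-\mathsf K^{-1}=a\mathsf J-\mathsf V=(\mathsf R-\mathsf J)/\kappa\in\partial r(\mathsf J).\tag{7}$$
This is the limiting form of (1).

**Sufficient conditions for (H).** Let $e=\|\mathsf C^{emp}-1\|_{op}$, which tends to $0$ with $\sigma$ and $1/\alpha$. The inequality $\langle\mathsf J,\mathsf U\rangle\ge0$ gives
$$\operatorname{tr}(\mathsf K+\mathsf K^{-1}-2)=\mu^*-1\le e\mu^*.$$
So $\mathsf K\to1$ in distribution as $e\to0$, uniformly in the penalty. The interquartile range of $\mathsf K^{-1}-a\mathsf K$ is then $o(1+a)$.

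By (2), this operator is within $e$ of a shifted semicircular element. Its whole spectrum therefore has width $o(1+a)$, which forces $\|\mathsf K-1\|_{op}\to0$. We choose $\delta_q$ so that (H) holds and the spectra of $\mathsf K$ and $\mathsf C^{emp}$ lie in $[1/2,2]$.

For general $\alpha$, we have $a\ge\lambda_2$ because $d\le1/(1+\kappa\lambda_2)$. Equation (7) gives $\lambda_2\|\mathsf J\|\le\|\mathsf C^{emp}\|_{op}$ and $\|\mathsf V\|\le a\|\mathsf J\|+\lambda_1$. Since $\mathsf J$ is a $1/a$-Lipschitz function of $\mathsf C^{emp}+\mathsf V$, its spectral width is at most $(5\|\mathsf C^{emp}\|_{op}+4\lambda_1)/\lambda_2$.

### 4.5 Return to finite size

Optimizing the fields gives $L_{train}=\frac12\operatorname{Tr}(JC^{emp})-F(J)$, where
$$F(J)=\max_{Q:\ \mathbb E_Qx=\bar x}\Big\{\operatorname{Entropy}(Q)+\tfrac12\mathbb E_Q\,(x-\bar x)^TJ(x-\bar x)\Big\}.$$
The function $F$ is convex. Its gradient is $\frac12C(J)$, where $C(J)$ is the covariance of the maximizer.

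**Couplings.** Take $R_n\simeq\mathsf R$, symmetric with zero diagonal blocks. Apply $\eta$ to its rescaled blocks to obtain $J'\simeq\mathsf J$. Then $U'=(R_n-J')/\kappa\simeq\mathsf U$ is a subgradient of the penalty at $J'$, in the sense of (1).

Truncate the spectrum of $J'$ to the convex hull of the spectrum of $\mathsf J$. The resulting diagonal blocks are $o(1)$ except at $o(n)$ sites. Set the rows and columns of these sites to zero, and then the remaining diagonal blocks. This gives a coupling matrix $J^\circ\simeq\mathsf J$ to which Proposition 4 applies, by (H), with the auxiliary samples. Hence $C(J^\circ)\simeq\mathsf K^{-1}$.

Let $U^\circ$ and $U^*$ be the off-diagonal parts of $C^{emp}-C(J^\circ)$ and $C^{emp}-C^*$. By (7), $U^\circ\simeq\mathsf U$. Convexity of $F$ gives $\langle J^*-J^\circ,U^*-U^\circ\rangle\le0$. With (1) and the strong convexity of $r$,
$$\lambda_2\|J^*-J'\|^2\le\langle J^*-J',U^*-U'\rangle\le\|J^*-J^\circ\|\,\|U^\circ-U'\|+\|J^\circ-J'\|\,\|U^*-U'\| .$$
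Since $\|U^*-U'\|\le2\lambda_1+\lambda_2\|J^*-J'\|$, we conclude that $\|J^*-J'\|\to0$ in probability. Parts 1 and 2 of Theorem 1 follow from Lemma 3.

**Training and generated likelihoods.** The gradients of $F$ at $J^*$ and $J^\circ$ are bounded in $\|\cdot\|$, so $F(J^*)=F(J^\circ)+o(N)$. Also $F(0)=n\log q+o(N)$. Integrating Proposition 4 along $tJ^\circ$, for $0\le t\le1$, gives
$$\tfrac2N\big(F(J^*)-n\log q\big)\to\mu^*-1-\operatorname{tr}\log\mathsf K .$$
This yields the limit of $L_{train}$. Next, $\frac2N(L_{train}-L_{gen})=\langle J^*,U^*\rangle$. By (1), this depends only on the norms of the blocks of $J^*$, so it converges to $\langle\mathsf J,\mathsf U\rangle$.

**Test likelihood.** Let $\Delta$ be the true mean minus $\bar x$, and let $h$ be the fitted field in centred variables. Then
$$L_{test}=\tfrac12\operatorname{Tr}(J^*C^{tr})-F(J^*)+\tfrac12\Delta^TJ^*\Delta+h\cdot\Delta .$$
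Since $\mathbb E|\Delta|^2\le N/p$, the third term is $O(\sqrt N)$ in probability.

For the last term, let $[\,\cdot\,]$ average over the true model without site $i$, and put $u=\sum_jJ^{tr}_{ij}x_j$. Then
$$P_{J^{tr},0}(x_i=e_a)^{-1}\le\sum_b[e^{e_b\cdot u}]\,[e^{-e_a\cdot u}].$$
This has bounded moments of all orders, because row $i$ is sub-Gaussian and independent of $[\,\cdot\,]$. With high probability, all true marginals therefore exceed $n^{-1/5}$. By Hoeffding's inequality, all empirical frequencies are within $n^{-1/3}$ of them.

So there are product measures with means $\bar x\pm t\Delta$ for $t=\log n$. Averaging $\log P_{J^*,h^*}\le0$ over them gives
$$\pm t\,h\cdot\Delta+\tfrac12t^2\Delta^TJ^*\Delta\le F(J^*)=O(N).$$
Hence $h\cdot\Delta=o(N)$, and Theorem 1 is proved. ∎

## 5 Analytical calculations at high sampling ratio

We now prove Theorem 2, using both readings of (7). All estimates are uniform for bounded $\gamma$.

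Put $\mathsf K^{tr}=\mu-\sigma\Xi$, $\mathsf K_0=(\mathsf C^{emp})^{-1}$ and $\mathsf J_0=\operatorname{tr}\mathsf K_0-\mathsf K_0$. The spectra of $\mathsf K$ and $\mathsf K_0$ lie in $[1/2,2]$, and $\|\mathsf U\|=O(\gamma/\alpha)$. Hence $\|\mathsf J-\mathsf J_0\|=O(1/\alpha)$ and $\mathsf J\to\sigma\Xi$.

### 5.1 Asymptotic behaviour of $\gamma^{cross}$

We have
$$\mathcal L_{gen}-\mathcal L_{test}=\langle\mathsf J,\mathsf C^{emp}-\mathsf C^{tr}\rangle-\langle\mathsf J,\mathsf U\rangle .$$
Replacing $\mathsf J$ by $\mathsf J_0$ in the first term costs $O(\alpha^{-3/2})$ and gives $\operatorname{tr}\mathsf M^{-1}-1=1/(\alpha-1)$. In the entry reading, the second term is $(\gamma/\alpha)(A+o(1))$. This proves part 1.

### 5.2 Asymptotic behaviour of $\gamma^{opt}$

Expand $\mathcal L_{test}$ in the covariance $\mathsf K^{-1}=\mathsf C^{emp}-\mathsf U$:
$$\mathcal L_{test}-\mathcal L_0=\langle\mathsf U,\mathsf T\rangle+O(\|\mathsf U\|^2),\qquad \mathsf T=(\mathsf K^{tr})^{1/2}(\mathsf M^{-1}-\mathsf M^{-2})(\mathsf K^{tr})^{1/2}.\tag{8}$$
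If $\|\mathsf U\|_{op}\to0$, the remainder equals $-\frac12\operatorname{tr}(\mathsf U\mathsf K^{tr}\mathsf U\mathsf K^{tr})+o(\|\mathsf U\|^2)$.

Up to $O(\alpha^{-2})$, the element $\mathsf M^{-1}-\mathsf M^{-2}$ has trace $-2/\alpha$ and covariance $-1/\alpha$ with $\mathsf M^{-1}$. To the same accuracy, freeness gives
$$\langle\mathsf J_0,\mathsf T\rangle=\frac{\mu^2+2\sigma^2}\alpha,\qquad\langle\Xi,\mathsf T\rangle=\frac{2\sigma}\alpha .$$
Also $\langle\mathsf W,\mathsf T\rangle=0$ and $\|\mathsf T\|=O(\alpha^{-1/2})$. Since $\mathsf U=a\mathsf J-v\Xi-b\mathsf W$,
$$\langle\mathsf U,\mathsf T\rangle=\frac{a(\mu^2+2\sigma^2)-2\sigma v}\alpha+(a+|v|)\,O(\alpha^{-3/2}).\tag{9}$$

**Gaussian couplings, or $\ell=0$.** Here $v=0$. In the entry reading, $\mathsf U=(\gamma/\alpha)(\nabla\Omega(\sigma\xi)+o(1))$. The identity $a\rho=\langle\mathsf U,\Xi\rangle$ gives $a=(\gamma/\alpha)(A/\sigma^2+o(1))$. Then $b=O(\gamma/\alpha)$, so $\|\mathsf U\|_{op}\to0$.

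To leading order $\mathsf U=a\sigma\Xi-b\mathsf W$. Hence
$$\operatorname{tr}(\mathsf U\mathsf K^{tr}\mathsf U\mathsf K^{tr})\sim\mu^2\|\mathsf U\|^2+2\sigma^2\langle\mathsf U,\Xi\rangle^2\sim(\gamma/\alpha)^2(\mu^2B+2A^2).$$
With (8) and (9), this proves part 2.

**Diluted couplings, $\ell>0$.** In the entry reading, $\mathsf U=\lambda_2\theta+\lambda_1\varsigma$, where $\varsigma=R/\max(|R|,\kappa\lambda_1)$ and $R=m\xi+sZ$. Projecting (7) on $\mathsf Z$ gives
$$a=\lambda_2+\lambda_1\langle\varsigma,Z\rangle/t_1 .$$
By freeness, $t_1=\|(\mathsf J_0)_\perp\|+O(1/\alpha)\sim\mu\alpha^{-1/2}$. Hence $a\to0$. Since $\chi\le4$, it follows that $d\to1$, $\kappa=O(1)$ and $\kappa\lambda_1/s\to0$.

Thus $\varsigma\to Z/|Z|$ on $\{\xi=0\}$. Elsewhere $\varsigma\to\xi/|\xi|$ in probability, because $\theta\to\sigma\xi$. Consequently
$$a\sim\frac{\gamma\ell\,\mathbb P(\xi=0)\,\mathbb E|Z|}{k^2\mu\sqrt\alpha},\qquad v=a\rho-\langle\mathsf U,\Xi\rangle\sim a\sigma .$$
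The right side of (9) is then equivalent to $a\mu^2/\alpha$, while the remainder in (8) is $O(\alpha^{-2})$. This proves part 3. ∎

## 6 Conclusion

At high temperature, sparse Boltzmann machine learning has two exact descriptions. Each inferred block is a thresholded Gaussian observation of the true block. The whole matrix is a spherical $L_2$ estimator applied to a perturbed covariance. In the well-sampled limit, equating the test and generated likelihoods is optimal for the $L_2$ penalty. With an $L_1$ term it over-regularizes Gaussian couplings and under-regularizes diluted ones.

The results do not cover strong couplings on graphs of bounded degree, true fields, or $\varepsilon=0$ exactly. The bound $2/q$ enters only through the convexity used in Proposition 4, and we do not expect it to be sharp. Extending that proposition to a wider range would extend Theorem 1.

## References

- Bachschmid-Romano, L. and Opper, M. (2017). A statistical physics approach to learning curves for the inverse Ising problem. arXiv:1705.05403.
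- Bauerschmidt, R. and Bodineau, T. (2019). A very simple proof of the LSI for high temperature spin systems. *J. Funct. Anal.* 276.
- Bayati, M. and Montanari, A. (2012). The LASSO risk for Gaussian matrices. *IEEE Trans. Inf. Theory* 58.
- Berg, J. (2017). Statistical mechanics of the inverse Ising problem and the optimal objective function. arXiv:1611.04281.
- Bhattacharya, B. and Sen, S. (2016). High temperature asymptotics of orthogonal mean-field spin glasses. *J. Stat. Phys.* 162.
- Bolthausen, E. (2014). An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Commun. Math. Phys.* 325.
- Brailovskaya, T. and van Handel, R. (2024). Universality and sharp matrix concentration inequalities. *Geom. Funct. Anal.* 34.
- Catania, G., Decelle, A., Furtlehner, C. and Seoane, B. (2025). A theoretical framework for overfitting in energy-based modeling. arXiv:2501.19158.
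- Cheng, X. and Singer, A. (2013). The spectrum of random inner-product kernel matrices. *Random Matrices Theory Appl.* 2.
- Durmus, A. and Moulines, É. (2019). High-dimensional Bayesian inference via the unadjusted Langevin algorithm. *Bernoulli* 25.
- Fanthomme, A., Rizzato, F., Cocco, S. and Monasson, R. (2021). Optimal regularizations for data generation with probabilistic graphical models. arXiv:2112.01292.
- Gerbelot, C., Abbara, A. and Krzakala, F. (2020). Asymptotic errors for convex penalized linear regression beyond Gaussian matrices. arXiv:2002.04372.
- Gorini, N., Jones, C., Kunisky, D. and Pesenti, L. (2026). Universality of first-order methods on random and deterministic matrices. arXiv:2604.11729.
- Janson, S. (1994). Orthogonal decompositions and functional limit theorems for random graph statistics. *Mem. Amer. Math. Soc.* 111.
- Marinari, E., Parisi, G. and Ritort, F. (1994). Replica field theory for deterministic models II. *J. Phys. A* 27.
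- Miyazawa, S. (2019). Boltzmann machine learning and regularization methods for inferring evolutionary fields and couplings from a multiple sequence alignment. arXiv:1909.05006.
- Opper, M. and Winther, O. (2005). Expectation consistent approximate inference. *J. Mach. Learn. Res.* 6.
- Potechin, A. and Xu, J. (2026). Sharp Lovász-theta bounds on random graphs. arXiv:2609.30064.
- Shlyakhtenko, D. (1999). A-valued semicircular systems. *J. Funct. Anal.* 166.
- Speicher, R. and Wendel, A. (2024). Entrywise application of non-linear functions on orthogonally invariant matrices. arXiv:2412.06943.
- Tulinski, T., Cocco, S., Monasson, R. and Fernandez-de-Cossio-Diaz, J. (2026). Spherical Boltzmann machines: a solvable theory of learning and generation in energy-based models. arXiv:2605.09031.

## Appendix A. Counting networks

**Proof of Lemma 1.** Expand $(M^\Gamma M^{\Gamma'})_{ij}$ and glue the two graphs at the summation vertex $o$. Group the terms according to which vertices of $\Gamma$ and $\Gamma'$ share an index. Superposed edges multiply their labels, and disappear when the labels are equal.

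Call a shared vertex (including $o$) *dead* if it becomes isolated and is not an outer terminal, and *live* otherwise. Each dead vertex contributes a factor asymptotic to $wn$. The sum over the other non-terminal vertices consists of orthogonal monomials, each repeated a bounded number of times. It contributes $O(n^{1/2})$ per vertex in $L^2$.

A group with $L$ live vertices is therefore $O(n^{-L/2})$ if $i\ne j$, and $O(n^{(1-L)/2})$ if $i=j$. Groups with $L\ge2$ are negligible.

All neighbours of a dead vertex are shared. Hence any path in $\Gamma$ from a shared vertex to the source meets a live vertex. In particular $L\ge1$.

Suppose $u$ is the only live vertex. Every path in $\Gamma$ from $o$ to the source meets $u$, so $u$ splits $\Gamma$ in series as $\Gamma_1\Delta$. Every vertex of a series-parallel network lies on a simple path between its terminals. It follows that the vertices of $\Gamma_1$ other than $u$ are not shared, and that those of $\Delta$ other than $u$ are dead.

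The same holds in $\Gamma'=\Delta'\Gamma_2$. The shared vertices thus define a label-preserving isomorphism between $\Delta^T$ and $\Delta'$. There are $|\mathrm{Aut}\,\Delta|$ such isomorphisms. Summing over the dead vertices gives the stated coefficient. ∎

**Proof of Lemma 2.** Expand a mixed moment of the variables $\sqrt nM^\Gamma_{ij}$. The source-sink edges are independent of all other edges and factor out.

In a non-zero term, each non-terminal index occurs in at least two factors. By the normalization, only terms in which each occurs exactly twice survive. Two paired vertices must then have the same incident edges, with the same labels. By connectedness, each parallel branch is matched with an isomorphic branch of a different factor.

This is the moment formula for Wick products of independent Gaussians. For series networks it gives convergence in law. For a general network, it shows that the difference from the stated polynomial in the series entries tends to zero in $L^2$. ∎
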